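\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Fk}{\mathfrak F}
\newcommand{\EE}{\mathsf E}
\newcommand{\HH}{\mathsf H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\prox}{\mathsf{prox}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\sffamily A short convergence proof for variance-reduced stochastic proximal point algorithms}
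\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For smooth convex finite sums, Traor\'e, Apidopoulos, Salzo and Villa proved that a generic variance-reduced stochastic proximal point algorithm converges at rate $O(1/k)$, and linearly under the Polyak-{\L}ojasiewicz (PL) condition. We give a simpler proof, with the same hypotheses, step sizes and constants. Each iteration is an explicit stochastic gradient step followed by the proximity operator of a nonnegative function. A sign argument disposes of that operator, and what remains is the usual computation for stochastic gradient descent.
\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{prob}
\underset{x\in\HH}{\text{minimize}}\;\; F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which $f_1,\dots,f_n$ are smooth convex functions on a separable real Hilbert space $\HH$.

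\paragraph{Stochastic gradient descent and variance reduction.}
Stochastic gradient descent (SGD) moves from $x^k$ to $x^k-\alpha v^k$, where $v^k$ is an unbiased estimate of $\nabla F(x^k)$. To analyze it, one expands the squared distance to a minimizer and takes expectations. Gorbunov, Hanzely and Richt\'arik \cite{GHR} showed that two inequalities on the second moment of $v^k$, together with one Lyapunov function, then cover many variance reduction techniques.

\paragraph{Stochastic proximal point algorithm.}
The stochastic proximal point algorithm (SPPA) applies the proximity operator of a sampled function $f_{i_k}$. The standard three-point inequality for this step \cite{CT} contains $f_{i_k}(x^{k+1})$, which does not average to a value of $F$ because $x^{k+1}$ depends on $i_k$. Asi and Duchi \cite[Lemmas 3.3 and 3.4]{AD} remove this term by convexity, and then remove the resulting cross term by Young's inequality. The recent proof of Cesari and Colomboni \cite[Lemma 1]{CC} for Lipschitz losses follows the same pattern.

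\paragraph{Variance-reduced proximal algorithms.}
Traor\'e, Apidopoulos, Salzo and Villa \cite{TASV} introduced a generic variance-reduced SPPA. Their main results, Theorems 3.2 and 3.3, combine the three estimates just described with the Lyapunov function of \cite{GHR}. Richt\'arik, Sadiev and Demidovich \cite{RSD} gave another unified analysis, but it needs every $f_i$ to be strongly convex and so does not yield these theorems. Traor\'e and Ochs \cite{TO} treated Bregman distances, using the explicit step as a virtual iterate.

\paragraph{Contributions.}
\begin{itemize}
\item We prove both theorems of \cite{TASV} by reducing the proximal step to an SGD step. The three estimates are replaced by one fact: a convex function that is nonnegative at a stationary point is nonnegative everywhere.
\item The proof is self-contained, including the passage from the PL condition to quadratic growth. It applies unchanged to explicit and model-based updates.
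\end{itemize}
The contribution is the shorter derivation, and the rates are those of \cite{TASV}. The idea of treating the linearization error of an implicit update as a regularizer comes from online learning; see Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}. The concluding Lyapunov argument is that of \cite{GHR,TASV}.

\paragraph{Organization.}
Section~\ref{sect:algo} recalls the setting and factors the iteration. Section~\ref{sect:results} proves the two theorems, and Section~\ref{sect:appli} applies them to concrete methods. Appendix~\ref{app} proves two classical lemmas.

\section{Algorithm and assumptions}\label{sect:algo}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $S=\argmin F$ and $F_*=\inf F$, and $P_S$ is the projection onto $S$. For a continuous convex $\varphi\colon\HH\to\R$, the point $\prox_\varphi(z)$ is the minimizer of $\varphi+\frac12\norm{\cdot-z}^2$. For $a\in\HH$ and $c\in\R$,
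\begin{equation}\label{eq:shift}
\prox_{\varphi+\ip{a,\cdot}+c}(z)=\prox_\varphi(z-a),
\end{equation}
since the two functions being minimized differ by a constant.

\subsection{Algorithm}
The generic method of \cite{TASV} is the following.

\begin{algorithm}\label{algo}
Fix $\alpha>0$ and a deterministic $x^0\in\HH$. Given independent indices $i_k$, uniform on $[n]$, and random corrections $e^k\in\HH$, iterate
\[
x^{k+1}=\prox_{\alpha f_{i_k}}(x^k+\alpha e^k),\qquad k=0,1,\dots
\]
\end{algorithm}

Define the gradient estimate and the linearization error by
\[
v^k=\nabla f_{i_k}(x^k)-e^k,\qquad
r_k(y)=f_{i_k}(y)-f_{i_k}(x^k)-\ip{\nabla f_{i_k}(x^k),y-x^k}.
\]
For convex $f_{i_k}$, the function $r_k$ is convex and nonnegative. Applying \eqref{eq:shift} with $\varphi=\alpha r_k$ and $a=\alpha\nabla f_{i_k}(x^k)$ gives
\begin{equation}\label{eq:factor}
x^{k+1}=\prox_{\alpha r_k}(x^k-\alpha v^k).
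\end{equation}
An iteration is therefore an SGD step followed by the proximity operator of a nonnegative function.

\subsection{Assumptions}
The hypotheses are those of \cite{TASV}.

\begin{assumptions}\label{ass:A}\
\begin{enumerate}[label=\rm(A.\roman*),leftmargin=*]
\item\label{a1} $S\neq\varnothing$.
\item\label{a2} Each $f_i\colon\HH\to\R$ is convex and has an $L$-Lipschitz gradient.
\item\label{a3} {\rm(PL)} For some $\mu>0$ and all $x\in\HH$, $\;2\mu(F(x)-F_*)\le\norm{\nabla F(x)}^2$.
\end{enumerate}
\end{assumptions}

\begin{assumptions}\label{ass:B}
There is a filtration $(\Fk_k)_{k\in\N}$ such that $x^k$ and $i_{k-1}$ are $\Fk_k$-measurable and $i_k$ is independent of $\Fk_k$. Write $\EE_k=\EE[\,\cdot\,|\,\Fk_k]$. There are constants $A,B,C\ge0$ and $\rho\in[0,1]$, and real random variables $\sigma_k$ and $D\le0$, such that for all $k\in\N$:
\begin{enumerate}[label=\rm(B.\roman*),leftmargin=*]
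\item\label{b1} $\EE_k[e^k]=0$ a.s.;
\item\label{b2} $\EE_k[\norm{v^k}^2]\le2A(F(x^k)-F_*)+B\sigma_k^2+D$ a.s.;
\item\label{b3} $\EE[\sigma_{k+1}^2]\le(1-\rho)\EE[\sigma_k^2]+2C\,\EE[F(x^k)-F_*]$.
\end{enumerate}
\end{assumptions}

The constants $L$ and $\mu$ relate function values to distances through the following classical bounds, which \cite{TASV} quotes from the literature. Appendix~\ref{app:growth} gives a proof.

\begin{lemma}\label{lem:growth}
Under \ref{a1} and \ref{a2}, $F(x)-F_*\le\frac L2\dist(x,S)^2$ for all $x\in\HH$. If \ref{a3} also holds, then $F(x)-F_*\ge\frac\mu2\dist(x,S)^2$.
\end{lemma}

\section{Main results}\label{sect:results}

Throughout this section, $(x^k)_{k\in\N}$ is generated by Algorithm~\ref{algo}, and \ref{a1}, \ref{a2} and Assumptions~\ref{ass:B} hold. For $M>0$, put
\begin{gather*}
d_k=\EE[\dist(x^k,S)^2],\qquad s_k=\EE[\sigma_k^2],\qquad \delta_k=\EE[F(x^k)-F_*],\\
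V^k=d_k+\alpha^2Ms_k,\qquad \theta=1-\alpha(A+MC).
\end{gather*}
In particular, $V^0=\dist(x^0,S)^2+\alpha^2M\EE[\sigma_0^2]$. An upper bound involving an infinite $V^k$ is regarded as vacuous.

The next lemma is the only estimate on proximity operators that we need.

\begin{lemma}\label{lem:key}
Let $r\colon\HH\to[0,+\infty[$ be continuous and convex, let $z\in\HH$, and let $p=\prox_r(z)$. Then, for all $y\in\HH$,
\[
\norm{p-y}^2\le\norm{z-y}^2+2r(y).
\]
\end{lemma}

\begin{proof}
The function $G(y)=2r(y)+\norm{y-z}^2-\norm{y-p}^2$ is convex, because the two squares differ by an affine function. The point $p$ minimizes the sum of the first two terms, and the third term has zero gradient at $p$. So $G$ has nonnegative directional derivatives at $p$, and hence $G(y)\ge G(p)\ge0$.
\end{proof}

From this we recover \cite[Proposition 3.1]{TASV} by the computation used for SGD.

\begin{proposition}\label{prop}
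Let $M>0$ and $k\in\N$. If $V^k<+\infty$, then
\begin{equation}\label{eq:lyap}
V^{k+1}\le V^k-2\alpha\theta\,\delta_k-\alpha^2(\rho M-B)s_k+\alpha^2\EE[D].
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:growth} and \ref{b2}, $\delta_k$ and $\EE[\norm{v^k}^2]$ are finite. Let $y^k=P_S(x^k)$, which is $\Fk_k$-measurable. By \eqref{eq:factor} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:compare}
\dist(x^{k+1},S)^2\le\norm{x^k-y^k-\alpha v^k}^2+2\alpha r_k(y^k).
\end{equation}
The independence of $i_k$ from $\Fk_k$ and \ref{b1} give
\[
\EE_k[v^k]=\nabla F(x^k),\qquad
\EE_k[r_k(y^k)]=F_*-F(x^k)+\ip{\nabla F(x^k),x^k-y^k}.
\]
Expand the square in \eqref{eq:compare} and take expectations. The scalar products cancel, leaving
\begin{equation}\label{eq:sgd}
d_{k+1}\le d_k-2\alpha\delta_k+\alpha^2\EE[\norm{v^k}^2].
\end{equation}
By \ref{b2}, $\EE[\norm{v^k}^2]\le2A\delta_k+Bs_k+\EE[D]$. Insert this and add $\alpha^2M$ times the inequality $s_{k+1}\le(1-\rho)s_k+2C\delta_k$ of \ref{b3} to obtain \eqref{eq:lyap}.
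\end{proof}

Summing \eqref{eq:lyap} gives the rate for convex functions.

\begin{theorem}[{\cite[Theorem 3.2]{TASV}}]\label{thm:convex}
Let $\rho>0$, and let $M>0$ satisfy $M\ge B/\rho$ and $\alpha(A+MC)<1$. Then, for every $k\ge1$, the average $\bar x^k=\frac1k\sum_{t=0}^{k-1}x^t$ satisfies
\[
\EE[F(\bar x^k)-F_*]\le\frac{\dist(x^0,S)^2+\alpha^2M\EE[\sigma_0^2]}{2\alpha k\,[1-\alpha(A+MC)]}.
\]
\end{theorem}

\begin{proof}
We may assume $V^0<+\infty$. Since $\theta>0$, $\rho M\ge B$ and $D\le0$, induction with \eqref{eq:lyap} shows that every $V^t$ is finite and that $2\alpha\theta\delta_t\le V^t-V^{t+1}$. By convexity of $F$,
\[
\EE[F(\bar x^k)-F_*]\le\frac1k\sum_{t=0}^{k-1}\delta_t\le\frac{V^0}{2\alpha\theta k}.\qedhere
\]
\end{proof}

Under the PL condition, \eqref{eq:lyap} becomes a contraction.

\begin{theorem}[{\cite[Theorem 3.3]{TASV}}]\label{thm:pl}
Suppose that \ref{a3} also holds. Let $\rho>0$, $M>B/\rho$ and $\alpha(A+MC)<1$, and set
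\[
q=\max\Big\{1-\alpha\mu\big(1-\alpha(A+MC)\big),\;1+\frac BM-\rho\Big\}.
\]
Then $0\le q<1$ and, for every $k\in\N$,
\[
V^{k+1}\le qV^k,\qquad
\EE[\dist(x^k,S)^2]\le q^kV^0,\qquad
\EE[F(x^k)-F_*]\le\frac L2\,q^kV^0.
\]
\end{theorem}

\begin{proof}
Both entries of the maximum are less than $1$, and the second is nonnegative. Lemma~\ref{lem:growth} gives $2\delta_k\ge\mu d_k$. Hence, for finite $V^k$, \eqref{eq:lyap} yields
\[
V^{k+1}\le(1-\alpha\mu\theta)\,d_k+\Big(1+\frac BM-\rho\Big)\alpha^2Ms_k\le qV^k.
\]
Thus $d_k\le V^k\le q^kV^0$, and $\delta_k\le\frac L2d_k$ by Lemma~\ref{lem:growth}.
\end{proof}

\begin{remark}\
\begin{enumerate}[label={\rm(\roman*)}]
\item The shortest earlier route to \eqref{eq:sgd} that we know is that of \cite{AD}, applied to $h=f_{i_k}-\ip{e^k,\cdot}$ as in \cite[Appendix A.1]{TASV}. With $\Delta=x^{k+1}-x^k$, it proves and then chains
\begin{align*}
\norm{x^{k+1}-y}^2&\le\norm{x^k-y}^2-2\alpha\big(h(x^{k+1})-h(y)\big)-\norm{\Delta}^2,\\
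h(x^{k+1})&\ge h(x^k)+\ip{v^k,\Delta},\\
-2\alpha\ip{v^k,\Delta}&\le\alpha^2\norm{v^k}^2+\norm{\Delta}^2.
\end{align*}
Three implicit quantities, $h(x^{k+1})$, $\norm\Delta^2$ and $\ip{v^k,\Delta}$, are introduced and then eliminated. Lemma~\ref{lem:key} is a weak form of the first inequality alone, with no implicit term on its right-hand side. It suffices because \eqref{eq:factor} centers the proximal step at the SGD point, where everything to be discarded is visibly nonnegative. Both routes end at the same inequality.

\item The statement in \cite{TASV} also asserts that $q>0$. This is clear unless $\rho=1$ and $B=0$. In that case it still holds whenever $x^0\notin S$. Indeed,
\[
2\mu\delta_0\le\norm{\nabla F(x^0)}^2\le\EE[\norm{v^0}^2]\le2A\delta_0
\]
gives $\mu\le A$, so $\alpha\mu\theta\le\alpha A(1-\alpha A)\le1/4$. In the remaining case $q$ can vanish. Take $n=1$, $f_1(x)=x^2/2$ on $\R$, $x^0=e^k=\sigma_k=0$, $B=C=D=0$, $\rho=\mu=M=1$, $A=1/4$ and $\alpha=2$. This is why Theorem~\ref{thm:pl} allows $q=0$; the convergence bounds are unaffected.
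\end{enumerate}
\end{remark}

\section{Derivation of specific algorithms}\label{sect:appli}

This section illustrates the results and is not needed for their proof. We assume \ref{a1} and \ref{a2}.

\subsection{Loopless SVRP and SAPA}
These two methods of \cite{TASV} are the proximal counterparts of loopless SVRG and SAGA. Following Hofmann et al.\ \cite{HLLM}, we describe them together. Store points $\phi_i^k$, starting from $\phi_i^0=x^0$, and take
\begin{equation}\label{eq:table}
e^k=\nabla f_{i_k}(\phi_{i_k}^k)-\frac1n\sum_{i=1}^n\nabla f_i(\phi_i^k),\qquad
\phi_i^{k+1}=\begin{cases}x^k&\text{if }i\in J_k,\\ \phi_i^k&\text{otherwise.}\end{cases}
\end{equation}
Here the pairs $(i_k,J_k)$ are i.i.d., and each index belongs to $J_k\subset[n]$ with the same probability $p>0$. SAPA has $J_k=\{i_k\}$ and $p=1/n$. Loopless SVRP has $J_k=[n]$ with probability $p$, and $J_k=\varnothing$ otherwise. The following known lemma \cite{GHR,TASV} is proved in Appendix~\ref{app:table}.

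\begin{lemma}\label{lem:table}
The choice \eqref{eq:table} satisfies Assumptions~\ref{ass:B} with $A=2L$, $B=2$, $C=pL$, $\rho=p$ and $D=0$.
\end{lemma}

For example, $M=4/p$ and $\alpha=1/(12L)$ give the bound $12LV^0/k$ in Theorem~\ref{thm:convex}, and the factor $q=1-\min\{\mu/(24L),\,p/2\}$ in Theorem~\ref{thm:pl}.

\subsection{Explicit and model-based updates}
Let $\ell_k=f_{i_k}-r_k$ be the tangent of $f_{i_k}$ at $x^k$. As in \cite{AD}, one may replace $f_{i_k}$ by a cheaper model.

\begin{corollary}
The results of Section~\ref{sect:results} hold, under the same assumptions, for the update $x^{k+1}=\prox_{\alpha m_k}(x^k+\alpha e^k)$, where $m_k$ is any continuous convex function with $\ell_k\le m_k\le f_{i_k}$.
\end{corollary}

\begin{proof}
By \eqref{eq:shift}, $x^{k+1}=\prox_{\alpha(m_k-\ell_k)}(x^k-\alpha v^k)$. Since $0\le m_k-\ell_k\le r_k$, Lemma~\ref{lem:key} again gives \eqref{eq:compare}. The update rule was used nowhere else.
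\end{proof}

The choice $m_k=\ell_k$ is variance-reduced SGD. For nonnegative losses, $m_k=\max\{\ell_k,0\}$ is the truncated model of \cite{AD}.

\section{Conclusion and future work}

The rates of \cite{TASV} follow from the analysis of SGD once the iteration is written in the form \eqref{eq:factor}. The argument uses only the sign of $r_k$ at the new iterate, so it gives the same range of step sizes for explicit and proximal updates. Explaining the larger steps that the proximal methods tolerate in the experiments of \cite{TASV} would require keeping the term $G(p)$ discarded in Lemma~\ref{lem:key}.

\appendix
\section{Additional proofs}\label{app}

\subsection{Proofs of Section 2}\label{app:growth}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $y=P_S(x)$. Since $\nabla F(y)=0$ and $\nabla F$ is $L$-Lipschitz,
\[
F(x)-F_*=\int_0^1\ip{\nabla F(y+t(x-y)),x-y}\,dt\le\frac L2\norm{x-y}^2.
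\]

The lower bound is known from \cite{BNPS,KNS}. We follow the usual variational argument (see, e.g., \cite{DIL}), with weak compactness in place of Ekeland's principle. Let $g=\sqrt{2(F-F_*)}$ and $0<c<\sqrt\mu$. The sublevel sets of $g$ are closed and convex, so $g+c\norm{\cdot-x}$ is weakly lower semicontinuous. It is also coercive, and therefore has a minimizer $u$. By the triangle inequality, $g(w)\ge g(u)-c\norm{w-u}$ for all $w\in\HH$.

If $u\notin S$, then $g$ is differentiable at $u$, and the last inequality forces $\norm{\nabla g(u)}\le c$. But \ref{a3} gives $\norm{\nabla g(u)}=\norm{\nabla F(u)}/g(u)\ge\sqrt\mu$. Hence $u\in S$, and
\[
c\dist(x,S)\le g(u)+c\norm{u-x}\le g(x).
\]
Let $c\uparrow\sqrt\mu$ and square.
\end{proof}

\subsection{Proofs of Section 4}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $\Fk_k$ be generated by $(i_t,J_t)_{t<k}$. Then \ref{b1} is immediate. Fix $x^*\in S$ and set
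\[
a=\nabla f_{i_k}(x^k)-\nabla f_{i_k}(x^*),\qquad
b=\nabla f_{i_k}(\phi_{i_k}^k)-\nabla f_{i_k}(x^*),\qquad
\sigma_k^2=\EE_k[\norm b^2].
\]
A convex function $f$ with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes}
\[
\norm{\nabla f(x)-\nabla f(y)}^2\le2L\big(f(x)-f(y)-\ip{\nabla f(y),x-y}\big).
\]
Averaging this over the $f_i$, with $y=x^*$, gives $\EE_k[\norm a^2]\le2L(F(x^k)-F_*)$. Since $v^k=a-(b-\EE_k[b])$, we have $\EE_k[\norm{v^k}^2]\le2\EE_k[\norm a^2]+2\sigma_k^2$, which proves \ref{b2}. Each stored point is replaced by $x^k$ with probability $p$, so $\EE_k[\sigma_{k+1}^2]=(1-p)\sigma_k^2+p\,\EE_k[\norm a^2]$, which proves \ref{b3}.
\end{proof}

\end{document}
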